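# Convergence and Nonconvergence of Alternating Minimization for Total Variation Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Wong proved that alternating minimization (AM) for discrete periodic blind deconvolution converges under $H^1$ regularization, and left total variation (TV) open. We study the same algorithm without smoothing or proximal terms. For a class of convex regularizers that includes isotropic TV, and for all data and initial guesses, the reblurred images converge. The image and the blur converge at every frequency where that limit is nonzero. For one-dimensional or anisotropic TV, with ties broken by least norm, the whole sequence converges from every initial guess for almost every observation. The word "almost" cannot be removed: we construct a signal for which AM oscillates forever from an open set of initial guesses, although every subproblem has a unique solution.

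## 1. Introduction and summary

In blind deconvolution one observes $z=h^{true}\star u^{true}+\eta$, where $\eta$ is noise, and seeks both the image and the blur. You and Kaveh [16] and Chan and Wong [7] proposed to minimize

$$f(u,h)=\|h\star u-z\|^2+\alpha_1r_1(u)+\alpha_2r_2(h),\qquad \alpha_1,\alpha_2>0. \tag{1}$$

Starting from $u^0$, the AM algorithm solves two convex problems in turn:

$$h^k\in\arg\min_h f(u^{k-1},h),\qquad u^k\in\arg\min_u f(u,h^k),\qquad k=1,2,\dots \tag{2}$$

With $H^1$ regularization and periodic boundary conditions, (2) splits into one scalar recursion per frequency. Chan and Wong [8, Theorem 3.1] used this to prove convergence from every initial guess and to compute the limit. They found that TV restores images much better, but had no analysis for it. Perrone and Favaro [12] later analyzed constrained variants for one-dimensional step signals.

General results on block minimization give stationarity or partial optimality of cluster points [10, 13]. Convergence of the whole sequence is known when proximal terms are added to one or both steps [2, 3, 6]; see [4] for recent rates. For the unmodified iteration, the closest result we know is that of Xu and Yin [15], which requires uniformly strongly convex subproblems. It applies when both regularizers are $H^1$ or smoothed TV. For TV itself, strong convexity degenerates as soon as a Fourier coefficient of an iterate tends to zero.

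We obtain three results without that hypothesis.

- **All data.** For the regularizers defined in §2, including isotropic TV, the products $h^k\star u^k$ converge. The factors can fail to converge only at Fourier zeros of the limiting product, and only if no cluster point is rigid in the sense of §2 (Theorem 3.1). In particular, AM converges with isotropic TV on one unknown and $H^1$ on the other whenever $z$ has no Fourier zero.
- **Almost all data.** With one-dimensional or anisotropic TV on both unknowns and least-norm tie-breaking, AM converges from every initial guess unless $z$ lies in a fixed proper algebraic set (Theorem 3.3).
- **Exceptional data.** For one-dimensional TV, AM can fail to converge even though each subproblem is strongly convex (Theorem 4.1).

For two-dimensional isotropic TV on both unknowns, we do not decide whether the whole sequence converges for almost all data.

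The model is fixed in §2 and the convergence theorems are stated in §3. The counterexample is in §4. The proofs of the convergence theorems are in the appendix.

## 2. Discrete model and boundary conditions

Images are real functions on $\mathbb Z_m\times\mathbb Z_n$, with $N=mn$ pixels, and $\star$ is periodic convolution. Calligraphic letters denote unnormalized discrete Fourier transforms. Thus $h\star u$ has transform $\mathcal H\mathcal U$, and $\|u\|^2=N^{-1}\sum_\xi|\mathcal U(\xi)|^2$. We write $J_i=\alpha_ir_i$.

A regularizer $r:\mathbb R^N\to[0,\infty)$ is *admissible* if it is convex, semialgebraic, unchanged by adding constants, and coercive on images of mean zero. Examples are

$$H^1(u)=\sum_x|\nabla u(x)|^2,\qquad TV(u)=\sum_x|\nabla u(x)|,\qquad \sum_x\sqrt{|\nabla u(x)|^2+c}\quad(c>0).$$

The differences in $\nabla=(D_1,D_2)$ may have periodic or Neumann boundary conditions.

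We say that $r$ is of *$\ell_1$ type* if $r(u)=\|Lu\|_1$, where the kernel of the matrix $L$ consists of the constants. This covers one-dimensional TV and anisotropic TV. It also covers

$$\frac{\pi}{2M}\sum_{l=0}^{M-1}\Big\|\cos\frac{\pi l}{M}\,D_1u+\sin\frac{\pi l}{M}\,D_2u\Big\|_1,\qquad M\ge2,$$

which approximates isotropic TV to any prescribed relative accuracy for large $M$.

For admissible regularizers, the minimizers in (2) exist. If the fixed factor has mean zero, the mean of the new factor is undetermined, and we always set it to zero. The means of $u^k$ and $h^k$ are then constant for $k\ge1$. Put

$$x_{2k}=(u^k,h^k),\qquad x_{2k+1}=(u^k,h^{k+1}),\qquad k\ge1.$$

These points lie in the compact semialgebraic set $X$ of pairs that have those means and satisfy $f\le f(x_2)$.

If $h^+$ minimizes $f(u,\cdot)$, then $2\langle z-h^+\star u,(h-h^+)\star u\rangle\le J_2(h)-J_2(h^+)$ for all $h$. Expanding the square gives

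$$f(u,h)-f(u,h^+)\ge\|(h-h^+)\star u\|^2. \tag{3}$$

The same holds with the two unknowns exchanged. In particular, all solutions of one subproblem give the same product.

A pair $(u,h)$ is a *partial minimizer* if $u$ minimizes $f(\cdot,h)$ and $h$ minimizes $f(u,\cdot)$. Let $P$ be the set of partial minimizers with the same means as the iterates. We call $(u,h)\in P$ *rigid* if no other element of $P$ has the same image or the same blur. This does not require $(u,h)$ to be isolated in $P$.

## 3. Analysis of the AM algorithm

This section has three aims:

1. to identify what converges for all data;
2. to give conditions under which the whole sequence converges;
3. to remove those conditions, for almost all data, when the regularizers are of $\ell_1$ type.

A sequence has *finite length* if the norms of its increments are summable.

**Theorem 3.1.** *Let $r_1,r_2$ be admissible. For every $z$, every $u^0$ and every choice of minimizers in (2), with the convention on means in §2, the following hold.*

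1. *The sequence $h^k\star u^k$ has finite length. Its limit $w$ satisfies $\|h^k\star u^k-w\|=O(k^{-\gamma})$ for some $\gamma>0$. Every cluster point of $(x_j)$ lies in $P$ and has product $w$.*
2. *If $\mathcal W(\xi)\ne0$, then $\mathcal U^k(\xi)$ and $\mathcal H^k(\xi)$ have finite length and converge at the same rate.*
3. *If one cluster point of $(u^k,h^k)$ is rigid, the whole sequence converges to it.*

*Proof.* See §5.1. □

**Corollary 3.2.** *In the setting of Theorem 3.1, $(u^k,h^k)$ converges to a partial minimizer under any one of the following conditions.*

1. **(Uniqueness at one cluster point)** *At some cluster point, both subproblems have solutions that are unique up to additive constants.*
2. **(One smooth regularizer)** *$\mathcal Z$ has no zero, and one regularizer is differentiable and strictly convex on images of mean zero.*
3. **(Weak regularization)** *$Nf(u^0,h^1)<\min_{\xi\ne0}|\mathcal Z(\xi)|^2$.*

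*Proof.* In case 1 the cluster point is rigid.

In case 2, suppose that $r_2$ is the smooth regularizer; the other case is symmetric. Let $(u,h)$ be a cluster point. By strict convexity, $(u,g)\in P$ implies $g=h$. If $(v,h)\in P$, then $h\star v=w$ and

$$2\langle z-w,g\star u\rangle=\langle\nabla J_2(h),g\rangle=2\langle z-w,g\star v\rangle\quad\text{for all }g.$$

Hence $\overline{(\mathcal Z-\mathcal W)}(\mathcal V-\mathcal U)=0$. At a frequency where $\mathcal V\ne\mathcal U$, we would have $\mathcal H=0$ and therefore $\mathcal Z=\mathcal W=0$. Thus $v=u$, and $(u,h)$ is rigid.

In case 3, the bound $\|w-z\|^2\le f(u^0,h^1)$ shows that $\mathcal W(\xi)\neq0$ for all $\xi\ne0$. Apply part 2 of the theorem. □

Condition 1 always holds for $H^1$, so it contains the convergence assertion of [8, Theorem 3.1]. Condition 2 permits isotropic TV on the other unknown. Condition 3 permits it on both. For $u^0=z$, comparison with the delta kernel $\delta$ gives $f(u^0,h^1)\le J_1(z)+J_2(\delta)$. So condition 3 holds for this initial guess when $\mathcal Z$ has no zero and $\alpha_1,\alpha_2$ are small enough.

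A TV subproblem can have many solutions. We speak of *least-norm AM* when the solution of least Euclidean norm is taken at every step.

**Theorem 3.3.** *Let $r_1,r_2$ be of $\ell_1$ type. There is a nonzero polynomial $\Pi$ on $\mathbb R^N$, depending only on the grid and on $J_1,J_2$, with the following property. If $\Pi(z)\ne0$, then least-norm AM converges to a partial minimizer from every initial guess.*

*Proof.* See §5.2. □

If the noise has a density, as Gaussian noise does, then $\Pi(z)\ne0$ with probability one. The initial guess may depend on $z$, so the usual choice $u^0=z$ is included. By symmetry, both theorems also hold when one starts from $h^0$ and updates the image first.

These results have two limitations compared with the $H^1$ theory. They give no closed formula for the limit, and the limit is shown only to be a partial minimizer.

## 4. A one-dimensional counterexample

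The next theorem shows that neither the condition $\mathcal W(\xi)\ne0$ in Theorem 3.1 nor the exceptional set in Theorem 3.3 can be dropped.

**Theorem 4.1.** *Let $r_1=r_2$ be the periodic TV on $\mathbb Z_{210}$, and let $\alpha_1,\alpha_2>0$. There are a signal $z$ and a nonempty open set of initial guesses for which every subproblem in (2) is strongly convex, but $u^k$ does not converge.*

*Proof.* Replacing $(u,h,z)$ by $(su,th,stz)$ with suitable $s,t>0$ reduces the problem to $\alpha_1=\alpha_2=\alpha:=9/70$. We give $z$ and $u^0$ arbitrary nonzero means.

**Step 1: change of variables.** Put $a(x)=(-1)^x(u(x+1)-u(x))$, and define $b$ from $h$ in the same way. Their transforms are

$$A(\xi)=\lambda(\xi)\,\mathcal U(\xi+105),\qquad B(\xi)=\lambda(\xi)\,\mathcal H(\xi+105),\qquad \lambda(\xi)=-1-e^{2\pi\mathrm i\xi/210}.$$

The only constraint on the real vectors $a,b$ is $A(105)=B(105)=0$. Let $I=\mathbb Z_{210}\setminus\{105\}$. Apart from the term containing the means,

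$$f=\sum_{\xi\in I}\omega(\xi)|A(\xi)B(\xi)-Y(\xi)|^2+\alpha\|a\|_1+\alpha\|b\|_1,$$

where $\omega=1/(210|\lambda|^4)$ and $Y(\xi)=\lambda(\xi)^2\mathcal Z(\xi+105)$. Every real even $Y$ comes from a real $z$. Note that $\alpha=432\,\omega(0)$.

Call the residue classes of $I$ modulo 7 *rows*, and those modulo 5 *columns*. Then $a$ vanishes on $30\mathbb Z$ exactly when all row sums of $A$ vanish. Likewise, $b$ vanishes on $42\mathbb Z$ exactly when all column sums of $B$ vanish.

**Step 2: a formula for one step.** Suppose that $B$ has no zero on $I$. Set $T(\xi)=Y(\xi)/B(\xi)$ for $\xi\ne0$, and $T(0)=Y(0)/B(0)-216/B(0)^2$. For each row $\Gamma$ and each $\xi\in\Gamma$, define

$$c_\Gamma=-\sum_{\Gamma}T,\qquad \mu_\Gamma=\frac{c_\Gamma}{\sum_\Gamma(\omega|B|^2)^{-1}},\qquad A(\xi)=T(\xi)+\frac{\mu_\Gamma}{\omega(\xi)|B(\xi)|^2}. \tag{4}$$

The resulting $a$ is real and vanishes on $30\mathbb Z$. Write $\mu_0$ for the multiplier of the zero class, which is real. We claim that $a$ solves the subproblem provided that

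$$a\ge0,\qquad \sum_{\Gamma\ne0}|\mu_\Gamma|\le\mu_0\le\alpha/210. \tag{5}$$

Let $\varphi$ have transform $\mu_{\xi\bmod7}$ on $\mathbb Z_{210}$. It is supported on $30\mathbb Z$, and by (5)

$$\varphi(30l)=\frac17\sum_{i=0}^6\mu_ie^{2\pi\mathrm i\,il/7}\in[0,\alpha/210].$$

By (4), $\omega\overline B(AB-Y)=\mu_{\xi\bmod7}-(\alpha/2)1_{\xi=0}$ on $I$. The derivative of the data term in a feasible direction $g$ is therefore $\langle420\varphi-\alpha,g\rangle$. The function $\alpha-420\varphi$ takes values in $[-\alpha,\alpha]$ and equals $\alpha$ wherever $a>0$. It is thus a subgradient of $\alpha\|\cdot\|_1$ at $a$, which proves the claim.

The subproblem is strongly convex because $B$ has no zero. The same formula and criterion hold for the $b$ step, with columns in place of rows.

**Step 3: the data.** For $i\in\{1,2,3\}$ and $j\in\{1,2\}$, the frequency $\xi_{ij}=15i+21j$ lies in row $i$ and column $j$. Let $S$ consist of $\pm35$, $\pm70$ and all $\pm\xi_{ij}$. For small $\varepsilon\in(0,1)$ there are real even *targets* $A_1,A_2,B_*$, vanishing at $105$, with these properties.

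- On $S$, $A_l$ equals $\varepsilon$ at $\pm35,\pm\xi_{11},\pm\xi_{22},\pm\xi_{3l}$ and is zero elsewhere.
- On $S$, $B_*$ equals $\varepsilon$ at $\pm70,\pm\xi_{12},\pm\xi_{21}$ and is zero elsewhere.
- On $I\setminus S$, $A_1=A_2=:A_*$, neither $A_*$ nor $B_*$ has a zero, and $A_*(0)=B_*(0)=6$.
- The inverse transforms $a_1,a_2$ vanish on $30\mathbb Z$, $b_*$ vanishes on $42\mathbb Z$, and each is positive elsewhere.

To construct $A_l$, start from the function equal to $0$ on $30\mathbb Z$, to $1/28$ on $6\mathbb Z\setminus30\mathbb Z$, and to $1/35$ elsewhere. It has period 30 and mass one on each class modulo 6. Its transform therefore equals 6 at $0$ and vanishes on $S\cup\{105\}$.

Now insert the prescribed values on $S$. Restore each row sum by subtracting equal amounts from the entries of that row outside $S\cup\{0\}$. These amounts are nonzero multiples of $\varepsilon$ and do not depend on $l$, so all the properties hold for small $\varepsilon$. For $B_*$, use $42\mathbb Z$, $1/30$ and columns in place of $30\mathbb Z$, $1/28$ and rows.

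Fix such an $\varepsilon$ and define

$$Y=0\ \text{ on }S,\qquad Y(0)=72,\qquad Y=A_*B_*\ \text{ elsewhere on }I.$$

With this choice,

$$T(0)-6=-6\,(B(0)-6)^2/B(0)^2. \tag{6}$$

**Step 4: the orbit.** Call $-\log|A(\xi)|$ the *exponent* of $A$ at $\xi$. For a large parameter $\Lambda$, we will show that the exponents on $S$ follow this table, in units of $4^k\Lambda$.

| | $35$ | $70$ | $\xi_{11}$ | $\xi_{12}$ | $\xi_{21}$ | $\xi_{22}$ | $\xi_{31}$ | $\xi_{32}$ |
|---|---|---|---|---|---|---|---|---|
| $A^k$, $k$ even | 0 | 1 | 0 | 2 | 4 | 0 | 1 | 0 |
| $B^{k+1}$, $k$ even | 2 | 0 | 8 | 0 | 0 | 4 | 6 | 4 |
| $A^k$, $k$ odd | 0 | 1 | 0 | 4 | 2 | 0 | 0 | 1 |
| $B^{k+1}$, $k$ odd | 2 | 0 | 4 | 0 | 0 | 8 | 4 | 6 |

Take any $u^0$ such that $|A^0-A_*|<e^{-\Lambda}$ off $S$ and the exponents of $A^0$ on $S$ differ from the tabulated values by less than 1. These conditions define a nonempty open set. Generate $V_0=A^0$, $V_1=B^1$, $V_2=A^1,\dots$ by (4) and its column version.

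Fix $\beta>0$ so small that the following hold whenever the input of a step is within $\beta$ of its target off $S$:

- its entries off $S$ are bounded away from zero;
- each $c_\Gamma$ is within $\varepsilon/2$ of its target value, which is $2\varepsilon$ for the zero class and $\varepsilon$ for the others;
- the map in (6) at least halves the distance to 6.

Call $V_j$ *good* if it is within $\beta$ of its target off $S$, has modulus at most 3 on $S$, and has exponents within one tenth of a unit of the table. For large $\Lambda$, $V_0$ is good. Assume that $V_0,\dots,V_j$ are good. We show that $V_{j+1}$ is good. All implied constants below are independent of $j$ and $\Lambda$.

Let $E_i$ be the exponent function of $V_i$. For $i\le j$, the denominator of $\mu_\Gamma$ in (4) is comparable to $\exp(2\max_{\Gamma\cap S}E_i)$. Since $T=0$ on $S$, we obtain, for $\xi\in\Gamma\cap S$,

$$-\log|\mu_\Gamma|=2\max_{\Gamma\cap S}E_i+O(1),\qquad E_{i+1}(\xi)=2\Big(\max_{\Gamma\cap S}E_i-E_i(\xi)\Big)+O(1). \tag{7}$$

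In particular, the multipliers of this step are $O(e^{-2^i\Lambda})$.

Off $S\cup\{0\}$, it follows that $V_{i+1}V_i=Y+O(e^{-2^i\Lambda})$. Hence $V_1=B_*+O(e^{-\Lambda})$ there. Subtracting consecutive identities gives $V_{i+1}-V_{i-1}=O(e^{-2^{i-1}\Lambda})$ for $1\le i\le j$. Summing these errors, and using the contraction at frequency 0, shows that $V_{j+1}$ is within $O(e^{-\Lambda})$ of its target off $S$.

On $S$, goodness places each maximum in (7) where the table places it. So the exponents of $A^k$ at $35,\xi_{11},\xi_{22}$ are $O(1)$, as is the smaller of its exponents at $\xi_{31},\xi_{32}$. Let $t_k,p_k,q_k$ be its exponents at $70,\xi_{12},\xi_{21}$. Let $s_k$ be its exponent at $\xi_{31}$ minus that at $\xi_{32}$. Two applications of (7) give

$$(t_{k+1},p_{k+1},q_{k+1},s_{k+1})=4\,(t_k,\ q_k,\ p_k,\ s_k+p_k-q_k)+O(1).$$

Thus, up to $O(1)$, one full iteration multiplies the vector

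$$(t_k,\ p_k,\ q_k,\ 2s_k+p_k-q_k)$$

by 4 and exchanges its middle entries. Its initial value is $\Lambda(1,2,4,0)+O(1)$. By summing a geometric series, the exponents of $A^k$ differ from the table by $O(4^k)$. By (7), so do those of $B^{k+1}$. This applies up to $V_{j+1}$, and for large $\Lambda$ the error is less than one tenth of a unit.

Entries of $V_{j+1}$ with a positive table value are therefore $O(e^{-\Lambda/2})$. Each class used in the step has exactly one remaining entry in $S$, except the zero class, which has two equal real ones. Since the class sums vanish, these entries equal $\varepsilon+O(e^{-\Lambda/2})$. Hence $V_{j+1}$ is good, and the induction is complete.

We have also shown that, uniformly for $k\ge1$,

$$B^k=B_*+O(e^{-\Lambda/2}),\qquad A^k=\begin{cases}A_1+O(e^{-\Lambda/2}),&k\text{ odd},\\ A_2+O(e^{-\Lambda/2}),&k\text{ even}.\end{cases} \tag{8}$$

For large $\Lambda$, (8) and the exact vanishing on the two subgroups give $a^k,b^k\ge0$. In each step $\mu_0>0$, because $c_0>0$. By (7) and the table, the exponent of $\mu_0$ is about 2 units in a $b$ step, against at least about 4 for the other multipliers. In an $a$ step these numbers are 4 and 8. So (5) holds at every step, and the constructed sequence is the AM sequence. Since $A_1\ne A_2$, (8) shows that it does not converge. □

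## 5. Appendix: Proofs for Theorems 3.1 and 3.3

We use these standard facts of semialgebraic geometry [5]. First-order formulas in semialgebraic data define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic curve on $(0,t_0)$ has a convergent Puiseux expansion at $0$. Every semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. Finally, the critical values of a smooth semialgebraic map from such a manifold to $\mathbb R^N$ lie in a proper algebraic subset (the semialgebraic Sard theorem).

### 5.1. All data

Define the gap

$$G(u,h)=\sup_{v,g}\,\big[2f(u,h)-f(v,h)-f(u,g)\big].$$

It is nonnegative, semialgebraic and lower semicontinuous, and it vanishes exactly at partial minimizers. Let $f_*=\lim f(x_j)$ and $e_j=f(x_j)-f_*$. One block of $x_j$ is already optimal and the next step optimizes the other, so

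$$G(x_j)=e_j-e_{j+1}. \tag{9}$$

We first prove a Łojasiewicz-type inequality for $G$. The summation that follows it is the usual one; see [1, 2]. A bound of this kind with exponent one is obtained in [14] from a proximal Polyak–Łojasiewicz assumption.

**Lemma 5.1.** *There are $\kappa>0$ and $\theta\in(1,2)$ such that $G(x_j)\ge\kappa e_j^\theta$ for all large $j$.*

*Proof.* We may assume that all $e_j>0$. The semialgebraic set $f(X)$ then contains an interval $(f_*,f_*+t_0)$. Choose a semialgebraic curve $x(t)=(u_t,h_t)$ such that $x(t)$ minimizes $G$ on the compact set $X\cap\{f=f_*+t\}$. Its Puiseux expansion gives $\|x'(t)\|=O(t^{\nu-1})$ for some $\nu\in(0,1/2)$.

For small $t$ and $t/2\le s<t$,

$$\begin{aligned}G(x(t))&\ge2f(u_t,h_t)-f(u_s,h_t)-f(u_t,h_s)\\&=(t-s)+\big[f(u_t,h_t)-f(u_s,h_t)-f(u_t,h_s)+f(u_s,h_s)\big].\end{aligned}$$

Both regularizers cancel in the bracket. What remains is a mixed difference of a polynomial on a bounded set, so it is $O(\|u_t-u_s\|\,\|h_t-h_s\|)$. Hence, for some $C\ge1$,

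$$G(x(t))\ge(t-s)-C(t-s)^2t^{2\nu-2}.$$

Take $t-s=t^{2-2\nu}/(2C)$, which is at most $t/2$. Then $G(x(t))\ge t^{2-2\nu}/(4C)$. Since $G(x_j)\ge G(x(e_j))$, the lemma holds with $\theta=2-2\nu$. □

**Lemma 5.2.** *Let $(u,h),(\tilde u,\tilde h)\in P$, and suppose that $h\star u=\tilde h\star u=h\star\tilde u=\tilde h\star\tilde u$. Then $(u,\tilde h),(\tilde u,h)\in P$.*

*Proof.* The inequality $f(u,h)\le f(\tilde u,h)$ gives $J_1(u)\le J_1(\tilde u)$, and equality follows by symmetry. Likewise $J_2(h)=J_2(\tilde h)$. So $f$ has the same value at all four pairs. In particular, $f(u,\tilde h)$ equals both $\min f(\cdot,\tilde h)$ and $\min f(u,\cdot)$. The other pair is treated in the same way. □

*Proof of Theorem 3.1.* **Part 1.** For large $j$ with $e_j>0$, Lemma 5.1 and (9) give

$$\sqrt{e_j-e_{j+1}}\le\kappa^{-1/2}e_j^{-\theta/2}(e_j-e_{j+1})\le\kappa^{-1/2}\int_{e_{j+1}}^{e_j}t^{-\theta/2}\,dt.$$

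Let $w_j$ be the convolution of the two components of $x_j$. By (3), $\|w_{j+1}-w_j\|\le\sqrt{e_j-e_{j+1}}$. Therefore

$$\sum_{i\ge j}\|w_{i+1}-w_i\|=O\big(e_j^{1-\theta/2}\big).$$

As long as $e_{j+1}>0$, the lemma also gives $e_{j+1}^{1-\theta}-e_j^{1-\theta}\ge(\theta-1)\kappa$ for large $j$. So $e_j=O(j^{-1/(\theta-1)})$, and we may take $\gamma=(2-\theta)/(2\theta-2)$. Finally, $G(x_j)\to0$, so lower semicontinuity puts every cluster point in $P$.

**Part 2.** If $\mathcal W(\xi)\ne0$, boundedness of the factors shows that $|\mathcal U^k(\xi)|$ and $|\mathcal H^k(\xi)|$ are eventually bounded away from zero. Each increment of $\mathcal W_j(\xi)$ is an increment of one factor multiplied by the other factor. The estimates of part 1 therefore pass to both factors.

**Part 3.** Let $(u,h)$ be a rigid cluster point. Let $(\tilde u,\tilde h)$ be a cluster point so close to it that $\tilde{\mathcal U}\ne0$ wherever $\mathcal U\ne0$, and $\tilde{\mathcal H}\ne0$ wherever $\mathcal H\ne0$. Where $\mathcal W\ne0$, the two pairs agree by part 2. Where $\mathcal W=0$, the identity $\tilde{\mathcal H}\tilde{\mathcal U}=0$ forces $\tilde{\mathcal H}\mathcal U=\mathcal H\tilde{\mathcal U}=0$. Lemma 5.2 and rigidity now give $(\tilde u,\tilde h)=(u,h)$. So some closed ball $Q$ about $(u,h)$ contains no other cluster point.

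Along the indices $k$ with $(u^k,h^k)\in Q$, the iterates tend to $(u,h)$. Along the same indices, every cluster point of $(u^k,h^{k+1})$ lies in $P$, so rigidity gives $h^{k+1}\to h$. In the same way, $u^{k+1}\to u$. Hence every sufficiently late iterate in $Q$ has its successor in $Q$. The sequence eventually stays in $Q$ and converges to $(u,h)$. □

### 5.2. Almost all data

Now let $r_i=\|L_i\cdot\|_1$. For a vector $\sigma$ with entries in $\{-1,0,1\}$, put

$$C_i(\sigma)=\{g:\ \sigma_l(L_ig)_l=|(L_ig)_l|\ \text{ for all }l\}.$$

On this convex cone, $J_i$ agrees with a linear function. If $\operatorname{sign}(L_ig_0)=\sigma$ and $g\in C_i(\sigma)$, then $g_0-tg\in C_i(\sigma)$ for small $t>0$. Consequently, for a linear function $\ell$,

$$\ell\le J_i\ \text{ and }\ \ell(g_0)=J_i(g_0)\quad\Longrightarrow\quad\ell=J_i\ \text{ on }C_i(\operatorname{sign}L_ig_0). \tag{10}$$

Since $J_2$ is a seminorm, $h$ minimizes $f(u,\cdot)$ exactly when

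$$2\langle z-h\star u,\,g\star u\rangle\le J_2(g)\ \text{ for all }g,\quad\text{with equality at }g=h. \tag{11}$$

The image step has the analogous condition. We call $(u,h)$ *$\sigma$-tight* if equality holds in (11) for all $g\in C_2(\sigma)$.

Consider the quadruples $(u,v,h,z)$ such that $(u,h)$ and $(v,h)$ are both partial minimizers for the data $z$. The *type* of such a quadruple records $\operatorname{sign}(L_1u)$, the zero set of $\mathcal H$, and the sign vectors for which each of the two pairs is tight. There are finitely many types, and each defines a semialgebraic set. The next lemma uses Sard's theorem in a way familiar from generic semialgebraic optimization; compare [9].

**Lemma 5.3.** *There is a proper algebraic set $\Sigma\subset\mathbb R^N$ with the following property. Every such quadruple with $z\notin\Sigma$ extends to a continuous family $(u_\zeta,v_\zeta,h_\zeta,\zeta)$ of quadruples of the same type, defined for $\zeta$ in an open neighborhood of $z$.*

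*Proof.* Partition each type into finitely many smooth semialgebraic manifolds, and project each manifold to the last component. Let $\Sigma$ be a proper algebraic set containing all critical values of these projections. At any point above $z\notin\Sigma$, the projection is a submersion. It therefore has a local section through that point. □

Fix $z\notin\Sigma$ and a least-norm AM sequence. Write

$$K(h)=\{v:(v,h)\in P\},\qquad K(h,\sigma)=\{v\in K(h):(v,h)\text{ is }\sigma\text{-tight}\}.$$

Least-norm selection does not in general survive passage to a limit, since the solution set can become larger there. The following lemma supplies the substitute that we need. Its central step is an instance of Minty's device [11].

**Lemma 5.4.** *Suppose that $(u^{k-1},h^k,u^k)\to(u^-,h,u)$ along a subsequence on which $\operatorname{sign}(L_2h^k)=\sigma$. Then $u^-,u\in K(h,\sigma)$, and*

$$\|v\|^2\ge\|u\|^2+\|v-u\|^2\qquad\text{for all }v\in K(h,\sigma).$$

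*Proof.* All indices $k$ below are large and belong to the subsequence. By (10) and (11), $(u^{k-1},h^k)$ is $\sigma$-tight. Passing to the limit and using Theorem 3.1 gives $u^-\in K(h,\sigma)$.

Let $v\in K(h,\sigma)$. Take the family of Lemma 5.3 through $(u,v,h,z)$, defined on an open set $O$, and put $d_\zeta=v_\zeta-u_\zeta$. The images $u_\zeta$ and $v_\zeta$ solve the same subproblem, so

$$h_\zeta\star d_\zeta=0,\qquad J_1(u_\zeta)=J_1(v_\zeta). \tag{12}$$

The transform of $d_\zeta$ is thus supported in the zero set of $\mathcal H_\zeta$, which equals that of $\mathcal H$. It follows that $h^k\star d_\zeta$ is orthogonal to both $h_\zeta\star u_\zeta$ and $w=h\star u$.

We derive two inequalities. First, $(v_\zeta,h_\zeta)$ is $\sigma$-tight for the data $\zeta$, and $h^k\in C_2(\sigma)$. Orthogonality and (11) give

$$2\langle\zeta,h^k\star d_\zeta\rangle=J_2(h^k)-2\langle\zeta-h_\zeta\star u_\zeta,\,h^k\star u_\zeta\rangle\ge0\qquad(\zeta\in O). \tag{13}$$

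For the second, put $\rho_k=z-h^k\star u^k$ and $\zeta_k=\rho_k+w$. Then $\zeta_k\to z$, so $\zeta_k\in O$. Let $\tau_k=\operatorname{sign}(L_1u^k)$. Since $u^k\to u$ and $\operatorname{sign}(L_1u_\zeta)=\operatorname{sign}(L_1u)$, we have $u_\zeta\in C_1(\tau_k)$ for all $\zeta\in O$. Optimality of $u^k$ and (10) give

$$2\langle\rho_k,h^k\star u_\zeta\rangle=J_1(u_\zeta),\qquad2\langle\rho_k,h^k\star v_\zeta\rangle\le J_1(v_\zeta).$$

Subtracting, and using (12) and orthogonality to $w$, we find

$$\langle\zeta_k,h^k\star d_\zeta\rangle\le0\qquad(\zeta\in O). \tag{14}$$

At $\zeta=\zeta_k$, (14) forces equality in (13). By (10), the pair $(u_{\zeta_k},h_{\zeta_k})$ is $\sigma$-tight. The type is constant on $O$, so $u\in K(h,\sigma)$.

Next, (13) and (14) give $\langle\zeta-\zeta_k,h^k\star d_\zeta\rangle\ge0$ on $O$. Set $\zeta=\zeta_k+ty$ with $y$ arbitrary, divide by $t$, and let $t\downarrow0$. By continuity, $\langle y,h^k\star d_{\zeta_k}\rangle\ge0$ for every $y$. Hence

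$$h^k\star d_{\zeta_k}=0. \tag{15}$$

For $0\le t\le1/2$, the vector $u^k-tu_{\zeta_k}$ lies in $C_1(\tau_k)$. Indeed, where $L_1u$ is nonzero, both $L_1u^k$ and $L_1u_{\zeta_k}$ tend to it, and elsewhere $L_1u_{\zeta_k}$ vanishes. The triangle inequality, linearity of $J_1$ on the cone, and (12) now yield

$$J_1(u^k+td_{\zeta_k})\le J_1(u^k-tu_{\zeta_k})+tJ_1(v_{\zeta_k})=J_1(u^k).$$

Together with (15), this shows that $u^k+td_{\zeta_k}$ also minimizes $f(\cdot,h^k)$. Since $u^k$ is the minimizer of least norm, $\langle u^k,d_{\zeta_k}\rangle\ge0$. In the limit, $\langle u,v-u\rangle\ge0$, which is the stated inequality. □

*Proof of Theorem 3.3.* We first show that only finitely many sets $K(h)$ arise from cluster points of $(h^k)$. Let $h,\tilde h$ be cluster points whose transforms have the same zero set, and take $u\in K(h)$ and $\tilde u\in K(\tilde h)$. By (3) and Theorem 3.1, $h\star u=\tilde h\star\tilde u=w$, and $\mathcal H=\tilde{\mathcal H}$ wherever $\mathcal W\ne0$. Equality of the zero sets then gives $\tilde h\star u=h\star\tilde u=w$. By Lemma 5.2, $K(h)=K(\tilde h)$. So $K(h)$ depends only on the zero set of $\mathcal H$.

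For $v\in K(h)$, tightness means that $2\langle z-w,g\star v\rangle=J_2(g)$ on $C_2(\sigma)$. This condition does not involve $h$. Hence there are also only finitely many sets $K(h,\sigma)$. By Lemma 5.4, every cluster point of $(u^k)$ is the unique element of least norm in one of them. Thus $(u^k)$ has finitely many cluster points.

Let $y_k$ be a cluster point nearest to $u^k$, so that $u^k-y_k\to0$. For large $k$, the pair $(y_{k-1},y_k)$ is one that occurs infinitely often. Lemma 5.4, applied along a subsequence of those occurrences with $v=u^-$, gives

$$\|y_{k-1}\|^2\ge\|y_k\|^2+\|y_{k-1}-y_k\|^2.$$

A sequence in a finite set with this property is eventually constant. Therefore $u^k$ converges.

Exchanging image and blur, and using the triples $(h^k,u^k,h^{k+1})$, shows that $h^k$ converges for $z$ outside a second proper algebraic set. Take $\Pi$ to be a nonzero polynomial vanishing on both sets. The limit is a partial minimizer by Theorem 3.1. □
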